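# Separable stochastic joint choices and implicitly separable preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the separability of aggregate choices reveals about the individuals who make them. An arbitrarily heterogeneous population maximizes $C^1$ utilities, with positive marginal utilities, over bundles of $n$ divisible goods. Its choices are $S$-separable if, on finite product menus, the distribution of the pick for the goods in $S$ does not depend on the menu offered for the other goods. We prove that almost every individual preference is then implicitly $S$-separable: each indifference surface has an equation $f(x_S)+g(x_{-S})=0$. Conversely, every continuous, strictly increasing, implicitly $S$-separable preference lies in the support of such a population. For $n\geq4$, separability for $\lceil\log_2n\rceil$ suitable sets, and no fewer, forces almost every preference to be implicitly additive. For quasi-concave utilities with slopes bounded above and away from zero, the first result needs no differentiability, uses menus of at most six bundles, and has an approximate version with constants independent of $n$.

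## Introduction

Carpentiere, Giarlotta, Petralia, and Sudano (2025) call a joint choice separable when the selection made in some dimensions does not respond to the menus offered in the others. They relate this property to the separability of a single agent's preference, and propose stochastic joint choices as the next object of study. Choice frequencies usually come from many agents with different tastes. So the basic question is the following: *if a population of utility maximizers chooses separably, what must be true of its members?*

On finite sets of alternatives, aggregation can hide a great deal. Suppose half of the population matches scones with tea and cantucci with coffee, and the other half does the opposite. The two effects can cancel, so that the data are separable although nobody's preference is. Call a *complementarity* the pattern shown by each of these agents: two bundles $(x,y)$ and $(x',y')$ are both strictly preferred to both $(x,y')$ and $(x',y)$.

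We show that this cancellation is impossible when goods are divisible and utilities are smooth, that is, $C^1$ with positive partial derivatives. If such a population chooses $S$-separably from all finite product menus, then almost none of its members has any complementarity between $S$ and the other goods (Theorem 1). Nothing is assumed about the distribution of tastes.

The absence of complementarities is a classical property in disguise. It amounts to *implicit separability*: marginal rates of substitution within $S$ depend on the other goods only through the level of utility. No more can be inferred about an individual. Every continuous, strictly increasing, implicitly separable preference lies in the support of a smooth population whose choices, from all finite menus, are those of an additively separable population (Theorem 2). Together, the two theorems identify the preferences that are compatible with separable aggregate behavior.

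We then turn to tests. With $n\geq4$ goods, $\lceil\log_2n\rceil$ separability conditions force almost every member of a smooth population to be implicitly additive, and this number is minimal (Theorem 3). This is a counterpart of the Debreu–Gorman theorem in which the hypothesis concerns only aggregate data. For quasi-concave utilities with slopes bounded above and away from zero, departures from separability of size $\varepsilon$ on $3\times2$ menus bound the share of agents with a given complementarity of relative size $\delta$ by $O(\varepsilon\delta^{-6})$ (Theorem 4).

#### Relation with literature

The structure of a single separable preference is described by Leontief (1947), Sono (1961), Debreu (1960), and Gorman (1968). Implicit additivity and implicit separability are studied in demand theory by Hanoch (1975) and Blackorby, Davidson, and Schworm (1991). Additive representations of indifference surfaces, or of ordered categories, appear in Chew, Epstein, and Wakker (1993), Grant, Kajii, and Polak (2000), and Bouyssou and Marchant (2009). Our deterministic Lemmas 1, 3, and 4 are versions of results in this tradition, proved in the form we need. Our contribution is to derive their hypotheses, for almost every individual, from aggregate choices, and to prove the converse.

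The stochastic condition we use is the *marginality* of Chambers, Masatlioglu, and Turansick (2024), also called *no-signaling*. They and Kashaev, Plávala, and Aguiar (2024) work on finite domains, and ask whether the data admit *some* representation by separate choosers. We obtain a property of *every* smooth population that generates the data, including data that admit no such representation (Counterexample 4). Sandomirskiy, Sung, Tamuz, and Wincelberg (2026) use a similar axiom to characterize random coefficients logit. In their model, outcomes add across decisions by assumption. Here, the way in which agents combine the two decisions is the unknown.

That choice probabilities identify the distribution of lower contour sets goes back to Block and Marschak (1960) and Falmagne (1978). Lin (2020) splices indifference maps to obtain observationally equivalent populations. He also shows by example that random expected utility can be mimicked by agents with implicit expected utility. Theorem 2 is in the same spirit, and covers every preference in our class.

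Section 1 gives the definitions. Section 2 proves the characterization. Section 3 deals with stability and tests. Section 4 returns to classical separability, and Section 5 concludes.

## 1. Stochastic choice separability

### Stochastic joint choices

We use the following notation.

- $Q=\{1,\dots,n\}$ is the set of goods, and $X=\mathbb R^Q$ is the set of bundles.
- $S$ is a nonempty proper subset of $Q$, with complement $-S$, and $\pi_S$ is the projection onto $X_S=\mathbb R^S$. We write a bundle as $a=(x,y)\in X_S\times X_{-S}$.
- $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the maximum norm.
- A *utility* is a continuous function that is strictly increasing in each coordinate. It is *smooth* if it is $C^1$ with positive partial derivatives.
- $c_u(M)=\arg\max_Mu$ is the choice of $u$ from a nonempty finite menu $M\subseteq X$.
- $\Sigma_t=\{a:u(a)=t\}$ is the indifference surface of $u$ at level $t\in u(X)$.

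Theorems 1–3 are unaffected by smooth changes of scale in each coordinate. They therefore hold on any product of open intervals, such as the positive orthant.

Every line parallel to $\mathbf 1$ contains points above and below any given bundle. Hence it meets $\Sigma_t$ exactly once, at a point that depends continuously on the line. It follows that **level sets of utilities are connected**. This also applies to $u(\cdot,y)$ and $u(x,\cdot)$. Moreover, $\pi_S(\Sigma_t)$ is open, because a small change in $x$ can be compensated by a change in $y$.

**Definition 1.** A *population* is a Borel probability measure $\mu$ on utilities, with the topology of uniform convergence on compact sets. It is *smooth* if almost every utility is smooth. Its *stochastic joint choice* $\rho_\mu$ assigns to each finite menu $M$ the distribution of $c_u(M)$. We call $\rho_\mu$ *$S$-separable* if, for nonempty finite $A\subseteq X_S$ and $B\subseteq X_{-S}$, the distribution of $\pi_S(c_u(A\times B))$ does not depend on $B$. It is *separable* if this holds for every $S$.

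Thus the groups $S$ and $-S$ act as the two dimensions of a joint choice in the sense of Carpentiere et al. (2025). The menu within each group is arbitrary. Set
$$
v_B(x)=\max_{y\in B}u(x,y).
$$
This is a utility on $X_S$, and $\pi_S(c_u(A\times B))=\arg\max_Av_B$. So the probability that $x\in A$ is among the picks is
$$
p(x\mid A,B)=\mu\{u: v_B(z)\leq v_B(x)\text{ for all }z\in A\}.\tag{1}
$$

A utility is *$S$-separable* if the ordering of $X_S$ given by $u(\cdot,y)$ does not depend on $y$. In that case every $v_B$ represents the same ordering. Hence a population of $S$-separable utilities has $S$-separable choices.

### Implicit separability

**Definition 2.** For $x,x'\in X_S$ and $y,y'\in X_{-S}$, let
$$
\Gamma_u(x,x',y,y')=\min\{u(x,y),u(x',y')\}-\max\{u(x,y'),u(x',y)\}.
$$
A quadruple with $\Gamma_u>0$ is a *complementarity*. A utility with no complementarity is *implicitly $S$-separable*.

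This property is ordinal, and symmetric in $S$ and $-S$. It is automatic if one of the two groups consists of a single good. On finite sets of alternatives, it does not follow from the separability of aggregate choices.

**Counterexample 1** (*Cancellation on finite sets*). Consider the four bundles in $\{x,x'\}\times\{y,y'\}$ and four equally likely types. Each type has a different favorite bundle, and ranks second the bundle that differs from the favorite in both coordinates. The pick from every product menu is uniformly distributed, so choices are separable. Yet every type has a complementarity.

**Definition 3.** Let $\mathscr P$ be a partition of $Q$ into at least two blocks. A utility is *additive over $\mathscr P$* if it has the form $\sum_{S\in\mathscr P}f_S(a_S)$. It is *implicitly additive over $\mathscr P$* if for every $t\in u(X)$ there are continuous, strictly increasing functions $f_S^t\colon\pi_S(\Sigma_t)\to\mathbb R$ such that
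$$
\sum_{S\in\mathscr P}f^t_S(a_S)=0\qquad\text{for all }a\in\Sigma_t.\tag{2}
$$
We omit $\mathscr P$ when it is the partition into singletons.

Wherever the sum in (2) is defined, it has the sign of $u(a)-t$. To see this, move from $a$ to $\Sigma_t$ along $\mathbf 1$.

**Lemma 1.** *The following statements are equivalent for a utility $u$:*

*(i) $u$ is implicitly $S$-separable;*

*(ii) $u$ is implicitly additive over $\{S,-S\}$.*

*If $u$ is smooth, they are also equivalent to:*

*(iii) the partial gradients $\nabla_Su(x,y)$ and $\nabla_Su(x,y')$ are parallel whenever $u(x,y)=u(x,y')$.*

*Proof.* Given $t$, define $f$ on $\pi_S(\Sigma_t)$ by $u(x,-f(x)\mathbf 1)=t$. This function is continuous and strictly increasing. Consider the condition

$(*)$ for all $t$ and $y$, the function $f$ is constant on $\{x:u(x,y)=t\}$.

(i)$\Rightarrow(*)$: Suppose $u(x,y)=u(x',y)=t$ and $f(x)<r<f(x')$. For $y'=-r\mathbf 1$, we have $u(x,y')<t<u(x',y')$. Raising $x$ slightly and lowering $x'$ slightly gives a complementarity.

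$(*)\Rightarrow$(ii): Define $h$ on $\pi_{-S}(\Sigma_t)$ by $u(h(y)\mathbf 1,y)=t$, and put $g(y)=-f(h(y)\mathbf 1)$. Then $g$ is continuous and strictly increasing, and $f(x)+g(y)=0$ on $\Sigma_t$.

(ii)$\Rightarrow$(i): Given a complementarity, take $t$ strictly between the minimum and the maximum in Definition 2. By the intermediate value theorem, $x,x',y,y'$ belong to the projections of $\Sigma_t$. The sum in (2) is positive at $(x,y)$ and $(x',y')$, and negative at $(x,y')$ and $(x',y)$. But the two pairs of values have the same total, a contradiction.

$(*)\Leftrightarrow$(iii): If $u$ is smooth, then $f$ is $C^1$, and $\nabla f(x)$ is a positive multiple of $\nabla_Su(x,-f(x)\mathbf 1)$. A nonempty set $\{x:u(x,y)=t\}$ is a connected $C^1$ hypersurface with normal $\nabla_Su(x,y)$. So $(*)$ holds if and only if these two partial gradients are parallel for all $t$ and all $(x,y)\in\Sigma_t$. This is (iii). ∎

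**Example 1** (*Implicit additivity without separability*). Let $n=4$ and $S=\{1,2\}$. The equation
$$
u=x_1+x_2+y_1+y_2+\tfrac14\sin(u)\sin(x_1)
$$
defines a smooth, implicitly additive utility. It is not $S$-separable, since the marginal rate of substitution $1+\frac14\sin(u)\cos(x_1)$ between the goods in $S$ varies with $y$.

## 2. Characterization of separability

### From choices to preferences

For $x\in X_S$ and a menu $B\subseteq X_{-S}$, define $b_{x,B}\colon X_S\to\mathbb R$ by
$$
v_B\big(z+b_{x,B}(z)\mathbf 1\big)=v_B(x).
$$
This function depends on $u$. It describes the indifference surface of $v_B$ through $x$, and is $1$-Lipschitz by monotonicity.

**Lemma 2.** *If $\rho_\mu$ is $S$-separable, then the distribution of $b_{x,B}$, as a random element of $C(X_S)$, does not depend on $B$.*

*Proof.* Take $z_1,\dots,z_k\in X_S$ and real numbers $r_1,\dots,r_k$. Let $A=\{x,z_1+r_1\mathbf 1,\dots,z_k+r_k\mathbf 1\}$. By (1),
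$$
\mu\{u:b_{x,B}(z_i)\geq r_i\text{ for all }i\}=p(x\mid A,B).
$$
So the finite-dimensional distributions do not depend on $B$. These determine a Borel probability measure on $C(X_S)$. ∎

A complementarity makes an agent switch her pick from some menu $B$ as she moves along an indifference surface of $v_B$, and this produces a kink. There are no kinks when $B$ is a singleton. Since Lemma 2 concerns the distribution of the entire surface, the kinks of different agents cannot offset each other.

**Theorem 1.** *If $\mu$ is a smooth population and $\rho_\mu$ is $S$-separable, then $\mu$-almost every utility is implicitly $S$-separable.*

*Proof.* The set $C^1(X_S)$ is Borel in $C(X_S)$, being a continuous injective image of a Polish space (Kechris, 1995, Theorem 15.1). For smooth $u$, the implicit function theorem shows that $b_{x,\{y\}}$ is $C^1$. By Lemma 2, $b_{x,B}$ is almost surely $C^1$ for each fixed $x$ and $B$. Therefore, outside a single null set, $u$ is smooth and
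$$
b_{x,\{y,y'\}}\text{ is }C^1\text{ for all }x,y,y'\text{ with rational coordinates.}\tag{3}
$$

Fix such a $u$. Toward a contradiction, assume that Lemma 1(iii) fails. Then $u(z_0,y_0)=u(z_0,y_0')=t_0$ at two bundles with nonparallel partial gradients. The derivative of $z\mapsto(u(z,y_0),u(z,y'_0))$ at $z_0$ has rank two. By the implicit function theorem, for every $(y,y',t)$ close to $(y_0,y_0',t_0)$ there is $z$ such that
$$
u(z,y)=u(z,y')=t,\qquad\nabla_Su(z,y)\text{ and }\nabla_Su(z,y')\text{ are not parallel.}\tag{4}
$$
Take rational $x,y,y'$ close to $z_0,y_0,y_0'$, and put $B=\{y,y'\}$ and $t=v_B(x)$. Then $t$ is close to $t_0$, so (4) holds for some $z$.

Define $C^1$ functions $b_1,b_2$ on $X_S$ by
$$
u(w+b_1(w)\mathbf 1,y)=t=u(w+b_2(w)\mathbf 1,y').
$$
We have $b_{x,B}=\min\{b_1,b_2\}$ and $b_1(z)=b_2(z)=0$. By (3), each difference $b_i-b_{x,B}$ is differentiable, and it attains its minimum at $z$. Hence $\nabla b_1(z)=\nabla b_2(z)$, that is,
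$$
\frac{\nabla_Su(z,y)}{\mathbf 1\cdot\nabla_Su(z,y)}=\frac{\nabla_Su(z,y')}{\mathbf 1\cdot\nabla_Su(z,y')}.
$$
This contradicts (4). ∎

In the next two counterexamples, $n=4$ and $S=\{1,2\}$. The first shows that separability must be imposed across *menus* of the other goods. Varying an assigned quantity of them is not enough.

**Counterexample 2** (*Singleton menus do not suffice*). Let $\theta$ be uniform on $[0,2\pi)$, and set
$$
u_\theta(x,y)=x_1+x_2+y_1+y_2+\tfrac12\sin(x_1-x_2+y_1-y_2+\theta).
$$
This population is smooth, and the distribution of the pick from $A$ in the menu $A\times\{y\}$ does not depend on $y$. However, every $u_\theta$ violates Lemma 1(iii). A change in $y_1-y_2$ turns $\nabla_Su_\theta$, and a change in $y_1+y_2$ restores the level of utility.

**Counterexample 3** (*Smoothness cannot simply be dropped*). Let $\xi_{ij}$, for $i,j\in\{1,2\}$, be independent standard Gumbel variables, and set
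$$
u(x,y)=x_1+x_2+y_1+y_2+\max_{i,j}\,(x_i+y_j+\xi_{ij}).
$$
With $\beta_j=\max_{y\in B}(y_1+y_2+y_j)$, we get
$$
v_B(x)=x_1+x_2+\max_i\big(x_i+\max_j(\beta_j+\xi_{ij})\big).
$$
The two inner maxima are independent Gumbel variables with the same location $\log(e^{\beta_1}+e^{\beta_2})$. So choices are $S$-separable.

Now take $x^1=y^1=(R,-R)$ and $x^2=y^2=(-R,R)$, with $R$ large. Then
$$
u(x^i+r_i\mathbf 1,y^j+s_j\mathbf 1)=2R+3r_i+3s_j+\xi_{ij}.
$$
Almost surely, $\Delta=\xi_{11}+\xi_{22}-\xi_{12}-\xi_{21}\neq0$. Suitable $r_i,s_j$ make the four values equal to $(-1)^{i+j}\Delta/4$. So almost every utility has a complementarity.

### From preferences to choices

To state the converse, we use an ordinal notion of support.

**Definition 4.** A utility $u$ *lies in the support* of $\mu$ if, for every finite $D\subseteq X$, a set of utilities of positive $\mu$-measure agrees with all strict comparisons that $u$ makes on $D$.

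**Theorem 2.** *Let $u$ be a utility that is implicitly additive over $\mathscr P$. Then there are smooth populations $\mu$ and $\nu$ such that $u$ lies in the support of $\mu$, $\nu$-almost every utility is additive over $\mathscr P$, and $\rho_\mu=\rho_\nu$ on all finite menus in $X$.*

The proof builds a path of additive utilities, and lets each agent slide along it as her level of utility rises. If the distribution of agents on the path is the same at every level, then the sliding cannot be observed.

*Proof.* Fix a finite set $D$ on which $u$ is not constant. Steps 1–4 construct populations $\mu_D,\nu_D$ with the required properties, except that Definition 4 is verified only for $D$.

*Step 1: finitely many additive utilities.* Let $t_1<\dots<t_m$ be the midpoints between consecutive values in $u(D)$. Take $\delta>0$ such that the intervals $[t_i-\delta,t_i+\delta]$ are disjoint and miss $u(D)$. We claim that there are bounded smooth utilities $F_1,\dots,F_m$, additive over $\mathscr P$, such that:

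(a) for $a\in D$, we have $F_i(a)>1$ if $u(a)>t_i$, and $F_i(a)<-1$ if $u(a)<t_i$;

(b) for every $a\in X$ and $i<m$, either $F_i(a)>1$ or $F_{i+1}(a)<-1$.

Let $C=[-k,k]^Q$ contain $D$ in its interior, and let $C'=[-k-1,k+1]^Q$. Fix $t=t_i$ and put $Z=\Sigma_t\cap C'$. Take $N$ larger than all $|f^t_S(w_S)|$ for $w\in Z$ and $S\in\mathscr P$, and define
$$
\tilde f_S(x)=\max\big(\{-N\}\cup\{f_S^t(w_S):w\in Z,\ w_S\leq x\}\big)\qquad(x\in X_S).
$$
These functions are bounded, nondecreasing, and upper semicontinuous. Let $a\in C'$. If $u(a)\geq t$, the segment from $a$ to the lowest corner of $C'$ meets $Z$, so $\sum_S\tilde f_S(a_S)\geq0$. If $u(a)<t$, the segment to the highest corner meets $Z$ at a point other than $a$, so $\sum_S\tilde f_S(a_S)<0$ by strict monotonicity of the $f^t_S$.

Convolve each $\tilde f_S$ with a smooth probability density supported close to zero. The resulting sum is nonnegative on $C\cap\{u\geq t+\delta\}$, and negative on the compact set $C\cap\{u\leq t-\delta\}$. Add a small positive multiple of $\sum_q(a_q+k+1)$, and multiply by a large constant. We obtain a smooth utility, additive over $\mathscr P$, that exceeds $1$ on the first set and is below $-1$ on the second.

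Finally, precompose it in each coordinate with a $C^1$ map $\mathbb R\to(-k,k)$ that has positive derivative and fixes the coordinates of the points in $D$. Use the same map for all $i$. The resulting functions $F_i$ satisfy (a) and (b).

*Step 2: a path of additive utilities.* Let $\alpha\colon[0,1]\to[0,1]$ be $C^1$ and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Set $F(\cdot,s)=F_1$ for $s\leq1$, $F(\cdot,s)=F_m$ for $s\geq m$, and
$$
F(\cdot,s)=(1-\alpha(s-i))F_i+\alpha(s-i)F_{i+1}\qquad(i\leq s\leq i+1).
$$
Then $F$ is bounded and $C^1$, and $|\partial_sF|\leq L$ for some $L>0$. If $F_{i+1}(a)>F_i(a)$, then by (b) both values exceed $1$ or both are below $-1$. Consequently,
$$
|F(a,s)|\leq1\quad\Longrightarrow\quad\partial_sF(a,s)\leq0.\tag{5}
$$
Let $\Lambda(s)=1/(1+e^{-s})$. Define $\nu_D$ as the distribution of $F(\cdot,s)$ when $s$ has distribution function $\Lambda$.

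*Step 3: sliding along the path.* Call a bounded $C^1$ function $\sigma\colon\mathbb R\to\mathbb R$ *admissible* if, for every $a$, the map
$$
r\longmapsto r-F(a,\sigma(r))\tag{6}
$$
has positive derivative at each of its zeros. Since $F$ is bounded, this map then has a unique zero $u_\sigma(a)$, and it has the sign of $r-u_\sigma(a)$. By the implicit function theorem, $u_\sigma$ is a smooth utility.

*Claim.* If $\sigma$ is a random admissible function and $\sigma(r)$ has distribution function $\Lambda$ for every $r$, then $u_\sigma$ generates the stochastic joint choice of $\nu_D$.

Fix a finite menu $M$, and put
$$
G(s)=\max_{a\in M}F(a,s),\qquad r^*=\max_{a\in M}u_\sigma(a),\qquad s^*=\sigma(r^*).
$$
The minimum of (6) over $a\in M$ is $r-G(\sigma(r))$, which therefore has the sign of $r-r^*$. In particular, $G(s^*)=r^*$. Since $u_\sigma(a)=r^*$ if and only if $F(a,s^*)=r^*$, we get
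$$
c_{u_\sigma}(M)=\arg\max_MF(\cdot,s^*).
$$
Moreover, $s^*$ is the only solution of $s=\sigma(G(s))$. Indeed, for any solution, $r=G(s)$ satisfies $r=G(\sigma(r))$, whence $r=r^*$ and $s=s^*$. Since $\sigma$ is bounded, the continuous function $s-\sigma(G(s))$ has the sign of $s-s^*$. As $G(s)$ is not random,
$$
\Pr(s^*\leq s)=\Pr\big(\sigma(G(s))\leq s\big)=\Lambda(s).
$$
This proves the claim.

*Step 4: two kinds of agents.* Let $\tau$ be $C^1$ and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $m+1$ on $[1,\infty)$. An agent of the first kind has $\sigma(r)=\omega+\tau(r)$, where $\omega$ has distribution function $\Lambda$. This $\sigma$ is admissible: at a zero of (6), either $|r|\leq1$ and (5) applies, or $\tau'(r)=0$.

Suppose $|\omega|<1$. For each $i$ there is $r_i\in(-1,1)$ with $\sigma(r_i)=i$. For $a\in D$, property (a) gives $u_\sigma(a)>r_i$ if $u(a)>t_i$, and $u_\sigma(a)<r_i$ if $u(a)<t_i$. So these agents agree with all strict comparisons of $u$ on $D$.

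Agents of the second kind slide slowly in the opposite direction. For $\varepsilon\in(0,1)$, let
$$
H(s,r)=\frac{\Lambda(s)-\varepsilon\Lambda(s-\tau(r))}{1-\varepsilon}.
$$
Since $|(\log\Lambda')'|\leq1$, we have $\Lambda'(s-\tau(r))\leq e^{m+1}\Lambda'(s)$. For small $\varepsilon$, each $H(\cdot,r)$ is thus a distribution function with positive derivative, and
$$
\frac{|\partial_rH|}{\partial_sH}\leq2\varepsilon e^{m+1}\max\tau'<\frac1L.
$$
Draw $\zeta$ uniformly from $(0,1)$, and define $\sigma$ by $H(\sigma(r),r)=\zeta$. This function is $C^1$, and it is bounded because it is constant on both sides of $[-1,1]$. It is admissible because $|\sigma'|<1/L$.

Let $\mu_D$ consist of a share $\varepsilon$ of agents of the first kind and a share $1-\varepsilon$ of the second. Then
$$
\Pr(\sigma(r)\leq s)=\varepsilon\Lambda(s-\tau(r))+(1-\varepsilon)H(s,r)=\Lambda(s).
$$
By the claim, $\rho_{\mu_D}=\rho_{\nu_D}$.

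*Step 5: all finite sets at once.* There are countably many finite sets $D$ of rational bundles on which $u$ is not constant. Let $\mu$ and $\nu$ be mixtures of the corresponding $\mu_D$ and $\nu_D$, with the same positive weights. Then $\rho_\mu=\rho_\nu$.

Given any finite set of bundles, enclose each of its points between rational bundles $a^-\leq a\leq a^+$, so closely that $u(a)<u(w)$ implies $u(a^+)<u(w^-)$. By monotonicity, a utility that agrees with the strict comparisons of $u$ on these rational bundles does so on the given set too. Hence $u$ lies in the support of $\mu$. ∎

**Corollary 1.** *The following statements are equivalent for a utility $u$:*

*(i) $u$ is implicitly $S$-separable;*

*(ii) $u$ lies in the support of a smooth population whose choices from all finite menus are those of a population of smooth utilities of the form $f(x)+g(y)$;*

*(iii) $u$ lies in the support of a smooth population with $S$-separable choices.*

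*Proof.* Lemma 1 and Theorem 2 give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. A complementarity consists of finitely many strict comparisons. If $u$ had one and satisfied (iii), a positive share of the population would have it too, against Theorem 1. ∎

The failure of $S$-separability in Example 1 is also witnessed by finitely many strict comparisons. So the word "implicitly" cannot be removed from Theorem 1.

## 3. Stability and separability tests

### Few sets of goods

Carpentiere et al. (2025) propose to reduce the number of separability conditions to be checked by using selective families of sets. We now determine how many aggregate conditions are needed to obtain implicit additivity of almost every individual.

Two sets *overlap* if they intersect and neither contains the other. We use the following case of a theorem of Gorman (1968): *if a continuous, strictly increasing function on a product of real intervals is $S$-separable and $T$-separable, and $S,T$ overlap, then it is separable with respect to $S\cup T$, $S\cap T$, $S\setminus T$, and $S\triangle T$.*

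**Lemma 3.** *Let $u$ be smooth, and let $S,T$ be overlapping sets with $S\cup T\neq Q$. If $u$ is implicitly separable with respect to $S$ and $T$, then it is so with respect to $S\cup T$, $S\cap T$, $S\setminus T$, and $S\triangle T$.*

*Proof.* Choose a good $o\notin S\cup T$. Each $\Sigma_t$ is a graph $a_o=-h_t(a_{-o})$, where $h_t$ is $C^1$ with positive partial derivatives on an open set. For nonempty $R\subseteq Q\setminus\{o\}$, the vectors $\nabla_Rh_t$ and $\nabla_Ru$ are parallel at corresponding points.

By Lemma 1, $u$ is implicitly $R$-separable if and only if the direction of $\nabla_Ru$ is constant on each set $\{a\in\Sigma_t:a_R=x\}$. These sets are connected. So an equivalent condition is that, on every open box in the domain of every $h_t$, the direction of $\nabla_Rh_t$ depends only on $a_R$.

This is the Leontief–Sono condition for $h_t$ to be $R$-separable on the box. Indeed, level sets in an open box are connected, so two smooth increasing functions on it have parallel gradients if and only if they represent the same ordering. The lemma follows by applying Gorman's theorem on each box. ∎

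**Lemma 4.** *Let $n\geq4$. A smooth utility that is implicitly $\{i,j\}$-separable for all distinct $i,j\in Q$ is implicitly additive.*

*Proof.* Fix $\Sigma=\Sigma_t$. By Lemma 1, the restriction of $\log(\partial_iu/\partial_ju)$ to $\Sigma$ is a continuous function $\ell_{ij}$ of coordinates $i$ and $j$ only. Since $n\geq4$, the projection of $\Sigma$ onto any three coordinates is open. Hence each $a\in\Sigma$ lies in an open box $V\subseteq X$ on which
$$
\ell_{ij}(w_i,w_j)=\ell_{ik}(w_i,w_k)-\ell_{jk}(w_j,w_k)\tag{7}
$$
for all distinct $i,j,k$. It follows that all functions $\ell_{ij}(\cdot,w_j)$, with $j\neq i$ and $w\in V$, differ by constants on $\pi_i(V)$.

Consider the germ of $\ell_{ij}(\cdot,a_j)$ at $a_i$, up to additive constants. It does not depend on $j$. It is also locally constant as $a$ moves in the connected set $\{a\in\Sigma:a_i=\xi\}$, so it depends only on $\xi$. Moreover, $\ell_{ij}(\cdot,a_j)$ represents these germs at all $\xi$ close to $a_i$, since such $\xi$ are attained in $\Sigma\cap V$. We can therefore glue the germs along the interval $\pi_i(\Sigma)$ into a continuous function $\psi_i$.

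By (7), the function $\ell_{ij}(a_i,a_j)-\psi_i(a_i)+\psi_j(a_j)$ is locally constant on $\Sigma$, hence constant. Add constants to $\psi_2,\dots,\psi_n$ so that it vanishes for $j=1$, and let $f_i$ be an antiderivative of $e^{\psi_i}$. On $\Sigma$, the gradient of $\sum_if_i(a_i)$ is parallel to $\nabla u$. So the sum is constant on $\Sigma$, and subtracting this constant gives (2). ∎

**Theorem 3.** *Let $n\geq4$ and $k=\lceil\log_2n\rceil$. There are sets $S_1,\dots,S_k$ with the following property: if $\mu$ is a smooth population and $\rho_\mu$ is $S_j$-separable for all $j$, then $\mu$-almost every utility is implicitly additive. No family of fewer than $k$ sets has this property.*

*Proof.* We have $k+2\leq n\leq2^k$. Label the goods by distinct subsets $J(q)$ of $\{1,\dots,k\}$. Give the empty label to a good $o$, the full label to a good $\ast$, and the label $\{j\}$ to a good $e_j$, for each $j$. Put $S_j=\{q:j\in J(q)\}$.

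By Theorem 1, almost every $u$ is smooth and implicitly $S_j$-separable for all $j$. Fix such a $u$. Let $\mathscr I$ be the family of nonempty subsets of $Q\setminus\{o\}$ with respect to which $u$ is implicitly separable. By Lemma 3, $\mathscr I$ is closed under nonempty intersections, and under nonempty differences $R\setminus T$ with $T\not\subseteq R$. Any two of the $S_j$ overlap, so $S_i\triangle S_j\in\mathscr I$ for $i\neq j$.

Let $q\notin\{o,\ast\}$ and $j\notin J(q)$. Comparing labels gives
$$
\{q,e_j\}=\Big(\bigcap_{i\in J(q)}(S_i\triangle S_j)\Big)\setminus\bigcup_{l\notin J(q)\cup\{j\}}S_l.
$$
Each $S_l$ contains $\ast$, while the intersection does not. Removing the $S_l$ one at a time shows that $\{q,e_j\}\in\mathscr I$. Similarly,
$$
\{\ast,e_1\}=S_1\setminus\bigcup_{l\geq3}(S_2\triangle S_l)
$$
belongs to $\mathscr I$, because each removed set contains $e_2\notin S_1$.

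So the pairs in $\mathscr I$ form a connected graph on $Q\setminus\{o\}$. Symmetric differences along paths give all pairs in $Q\setminus\{o\}$, and unions then give all its subsets with at least two elements. A pair containing $o$ is the complement of such a subset. Thus $u$ is implicitly separable with respect to every pair, and Lemma 4 applies.

For a family of fewer than $k$ sets, two goods $i,j$ belong to exactly the same members of the family. The population concentrated on
$$
u(a)=\sum_{q\in Q}a_q+\log(e^{a_i}+e^{a_j})
$$
has $S$-separable choices for each $S$ in the family. Take $l\notin\{i,j\}$. The ratio $\partial_iu/\partial_lu$ changes when $a_j$ changes and a fourth good restores the level of utility. By Lemma 1, $u$ is not implicitly $\{i,l\}$-separable, and so it is not implicitly additive. ∎

Theorem 2, Corollary 1, and Lemma 4 also yield the following characterization.

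**Corollary 2.** *For $n\geq4$, a smooth utility lies in the support of a smooth population with separable choices if and only if it is implicitly additive.*

### Small menus and approximate separability

Theorem 1 uses exact separability on menus of unbounded size. For convex preferences with bounded slopes, both requirements can be relaxed, and kinks can be allowed. Given $K\geq1$, let $\mathscr U_K$ be the set of quasi-concave utilities such that, for all $x,y$ and $r>0$,
$$
r\leq u(x+r\mathbf 1,y)-u(x,y)\leq Kr,\qquad r\leq u(x,y+r\mathbf 1)-u(x,y)\leq Kr.\tag{8}
$$
By monotonicity, these utilities are $K$-Lipschitz in $x$ and in $y$.

**Theorem 4.** *Let $\mu$ be concentrated on $\mathscr U_K$. Suppose that $|p(z\mid A,B)-p(z\mid A,B')|\leq\varepsilon$ whenever $z\in A$, $|A|\leq3$, and $|B|,|B'|\leq2$. Then, for all $x\neq x'$, all $y,y'$, and all $\delta\in(0,1]$,*
$$
\mu\big\{u:\Gamma_u(x,x',y,y')\geq\delta\|x-x'\|\big\}\leq C_K\,\varepsilon\,\delta^{-6},
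$$
*where $C_K$ depends only on $K$. In particular, if $\varepsilon=0$, then almost every utility is implicitly $S$-separable.*

*Proof.* Let $W(z,d,B)$ be the event that $v_B(z)<\min\{v_B(z+d),v_B(z-d)\}$. By (1) and inclusion–exclusion, its probability is
$$
1-p(z\mid\{z,z+d\},B)-p(z\mid\{z,z-d\},B)+p(z\mid\{z,z+d,z-d\},B).
$$
By quasi-concavity, this is zero when $B$ is a singleton. So it is at most $3\varepsilon$ when $|B|\leq2$. We cover the event in the statement by $O(\delta^{-6})$ events of this type.

Replacing $u(a)$ by $u(Ra)/R$ preserves the hypotheses, so we may assume $\|x-x'\|=1$. Let $\Gamma_u\geq\delta$. At the cost of a factor two in the bound, assume also $t:=u(x,y)\leq u(x',y')$. Put
$$
N=\lceil4K^2/\delta\rceil,\qquad e=\frac{x'-x}N,\qquad\gamma=\frac{\delta}{4K^2N},\qquad\eta=\frac\gamma{6K}.
$$
For $i=-1,\dots,N$, define $z_i=x+ie+\phi_i\mathbf 1$ and $\lambda_i$ by
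$$
u(z_i,y)=t=u(z_i,y'+\lambda_i\mathbf 1).
$$
We have $\phi_0=0$, and monotonicity gives $|\phi_{i+1}-\phi_i|\leq1/N$. By quasi-concavity, $\kappa_i=\phi_{i+1}-2\phi_i+\phi_{i-1}$ is nonnegative. By telescoping, $\sum_{i=0}^{N-1}\kappa_i\leq2/N$.

Since $u(x,y')\leq t-\delta$, we have $\lambda_0\geq\delta/K$. Since $u(x',y)<t$, we have $\phi_N>0$. Thus $u(z_N,y')>t$, and $\lambda_N<0$. By (8), $|\lambda_{i+1}-\lambda_i|\leq2K/N$, so $|\lambda_i|\leq2K$ for $0\leq i\leq N$. Finally,
$$
\sum_{i=0}^{N-1}(\lambda_i-\lambda_{i+1}-K\kappa_i)\geq\frac\delta K-\frac{2K}N\geq\frac\delta{2K}.
$$
Hence $\lambda_i-\lambda_{i+1}-K\kappa_i\geq2K\gamma$ for some $0\leq i<N$. For this $i$, let
$$
z=z_i,\qquad d=z_i-z_{i-1}-\gamma\mathbf 1,\qquad B=\{y,\,y'+\lambda_i\mathbf 1\}.
$$
Then $v_B(z)=t$, whereas (8) gives
$$
\begin{aligned}
v_B(z-d)&\geq u(z_{i-1}+\gamma\mathbf 1,y)\geq t+\gamma,\\
v_B(z+d)&\geq u\big(z_{i+1}-(\kappa_i+\gamma)\mathbf 1,\ y'+\lambda_i\mathbf 1\big)\geq t+\lambda_i-\lambda_{i+1}-K(\kappa_i+\gamma)\geq t+\gamma.
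\end{aligned}
$$

The triple $(z,d,B)$ is determined by $i$ and by the three numbers
$$
\phi_i\in[-1,1],\qquad\phi_i-\phi_{i-1}-\gamma\in[-2/N,2/N],\qquad\lambda_i\in[-2K,2K].
$$
Round each of them toward zero to a multiple of $\eta$. This changes $v_B(z)$ by at most $2K\eta$, and $v_B(z\pm d)$ by at most $3K\eta$. As $5K\eta<\gamma$, the utility $u$ belongs to the event $W$ of the rounded triple.

The rounded triples range over a list that does not depend on $u$, of length at most
$$
N\Big(\frac2\eta+1\Big)\Big(\frac4{N\eta}+1\Big)\Big(\frac{4K}\eta+1\Big)\leq\frac{75K}{\eta^3}.
$$
Since $\eta\geq\delta^2/(120K^5)$, a union bound proves the inequality. For the last assertion, a utility with a complementarity has one with rational coordinates, and there are countably many of these. ∎

## 4. Separable preferences and entanglement

In two common specifications, separability of aggregate choices is equivalent to classical separability of individual preferences. A preference is *quasilinear in good $q$* if it has a representation $a_q+w(a_{-q})$.

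**Corollary 3.** *Suppose that one of the following conditions holds:*

*(i) $\mu$ is smooth or concentrated on $\mathscr U_K$, and almost every preference is quasilinear in some good outside $S$;*

*(ii) $\mu$ is concentrated on countably many utilities.*

*Then $\rho_\mu$ is $S$-separable if and only if almost every utility is $S$-separable.*

*Proof.* Sufficiency was observed in Section 1. Suppose that $\rho_\mu$ is $S$-separable.

(i) If $u$ is not $S$-separable, then $u(x,y)\geq u(x',y)$ and $u(x,y')<u(x',y')$ for some $x,x',y,y'$. Raise $x$ slightly, so that both inequalities are strict. Then adjust the quasilinear good in $y'$ until $u(x',y')=u(x,y)$. This preserves the second inequality and yields a complementarity. By Theorem 1 or Theorem 4, such utilities have measure zero.

(ii) Let $u$ have positive mass, and fix $x,z\in X_S$. By Lemma 2, the number $b_{x,\{y\}}(z)$ computed for $u$ is an atom of a distribution that does not depend on $y$. As a function of $y$, this number is continuous and takes countably many values, so it is constant. Its sign is that of $u(x,y)-u(z,y)$. ∎

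Suppose that choices are separable with respect to both $S$ and $-S$, and that Corollary 3 applies to both sets. Then almost every agent uses one ordering on $X_S$ and another on $X_{-S}$. So the data are a mixture of separate choices, and cannot be *entangled* in the sense of Kashaev, Plávala, and Aguiar (2024).

For general smooth populations this fails. We embed in our setting the correlation of Popescu and Rohrlich (1994), which Chambers, Masatlioglu, and Turansick (2024) exhibit for finite joint choices.

**Counterexample 4** (*A smooth entangled population*). Let $n=4$ and $S=\{1,2\}$, and write $\bar x=x_1+x_2$. Take bounded $C^1$ functions $\chi,\beta$ with bounded derivatives, such that:

- $\chi=0$ on $[1,2]$, and $\chi(0)=\chi(3)=1$;
- $\beta=0$ on $(-\infty,1]$, and $\beta=1$ on $[2,\infty)$.

For $\theta$ uniform on $[0,2\pi)$, define
$$
f_\theta(x)=\bar x+\varepsilon\chi(\bar x)\cos\theta\,\sin(x_1-x_2),\qquad u_\theta(x,y)=f_\theta(x)+f_{\theta+\pi\beta(\bar x)\beta(\bar y)}(y).
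$$
For small $\varepsilon>0$, this population is smooth. Moreover, $f_\theta(x)$ and $\bar x$ lie in the same one of the zones $(-\infty,1)$, $[1,2]$, $(2,\infty)$, and they are equal in the middle zone. Hence $\beta(\bar x)=\beta(f_\theta(x))$. For small $\varepsilon$, each $u_\theta(\cdot,y)$ is then a strictly increasing transform of $f_\theta$, so choices are $S$-separable.

Every $x$ chosen from $A$ has $\beta(\bar x)=\lambda$, where $\lambda=\beta(\max_{z\in A}\bar z)$ is not random. The picks from $B$ lie in the highest zone that $B$ meets, where they maximize $f_\theta$ or $f_{\theta+\pi\lambda}$. Since $\theta$ is uniform, their distribution does not depend on $A$. So choices are also $(-S)$-separable.

For $i\in\{0,1\}$, let $A_i=B_i=\{x:\bar x=3i,\ x_1-x_2=\pm1\}$. In the menu $A_i\times B_j$, the chosen differences $x_1-x_2$ and $y_1-y_2$ have the signs of $\cos\theta$ and $\cos(\theta+\pi ij)$. Almost surely, they agree when $ij=0$ and differ when $ij=1$. No mixture of pairs of separate choice functions does this, because agreement in the first three menus would force agreement in the fourth.

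## 5. Conclusions

For smooth populations choosing from finite menus of divisible goods, implicit separability is exactly the restriction that separable aggregate choices place on an individual preference. With at least four goods, full separability corresponds in the same way to implicit additivity. These two functional forms thus have a behavioral foundation that allows for arbitrary heterogeneity.

Our results take utility maximization as given, and do not characterize which stochastic joint choices can be rationalized by a smooth population. They also rely on rich variation in finite menus, and on the absence of idiosyncratic errors attached to single bundles. We leave open what can be inferred from linear budgets alone, or in the presence of such errors.

## References

Blackorby, C., R. Davidson, and W. Schworm (1991). Implicit separability: Characterisation and implications for consumer demands. *Journal of Economic Theory* 55.

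Block, H. D., and J. Marschak (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press.

Bouyssou, D., and T. Marchant (2009). Ordered categories and additive conjoint measurement on connected sets. *Journal of Mathematical Psychology* 53.

Carpentiere, D., A. Giarlotta, A. E. Petralia, and E. Sudano (2025). Separable joint choices. arXiv preprint.

Chambers, C. P., Y. Masatlioglu, and C. Turansick (2024). Correlated choice. *Theoretical Economics* 19.

Chew, S. H., L. G. Epstein, and P. Wakker (1993). A unifying approach to axiomatic non-expected utility theories: Correction and comment. *Journal of Economic Theory* 59.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18.

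Gorman, W. M. (1968). The structure of utility functions. *Review of Economic Studies* 35.

Grant, S., A. Kajii, and B. Polak (2000). Decomposable choice under uncertainty. *Journal of Economic Theory* 92.

Hanoch, G. (1975). Production and demand models with direct or indirect implicit additivity. *Econometrica* 43.

Kashaev, N., M. Plávala, and V. H. Aguiar (2024). Entangled vs. separable choice. arXiv:2403.09045, revised December 2026.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15.

Lin, Y.-H. (2020). Random non-expected utility: Non-uniqueness. arXiv:2009.04173.

Popescu, S., and D. Rohrlich (1994). Quantum nonlocality as an axiom. *Foundations of Physics* 24.

Sandomirskiy, F., P. H. Sung, O. Tamuz, and B. Wincelberg (2026). A separability foundation for random coefficients logit. arXiv:2312.04827.

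Sono, M. (1961). The effect of price changes on the demand and supply of separable goods. *International Economic Review* 2.
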